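# Coupled sequential decoders and the exact cutoff rate of parallel sources and channels with black-box memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computation needed to send a fixed number of independent sources, with decoder side information, over a fixed number of parallel channels is studied. Each source and channel is a finite-alphabet memoryless one whose letters are shifted by an arbitrary function of its own past. The encoder sees all the sources but not these functions. The decoder accesses them through next-symbol queries, and common randomness is allowed. Let $h_j(\rho)$ and $c_j(\rho)$ be Gallager's source and uniform-input channel functions divided by $\rho$, and let channel $j$ be used $\lambda_j$ times per source symbol. For $a\ge1$, we show that $n$ symbols can be decoded with $n^a$ queries, up to logarithmic factors, if
$$\sum_{\text{sources}}h_j(\rho_j)<\sum_{\text{channels}}\lambda_jc_j(\rho_j)\quad\text{for all }\rho_j\ge0\text{ with }\sum_j\rho_j=1/a .$$
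If the inequality is strictly reversed for one such choice, then on random shift functions every code and decoder with this many queries fails with probability tending to one. The polynomial decay of the best error probability is also determined. A single sequential decoder uses $\rho_j=1/a$ in every term, so in this model cutoff rates are superadditive and joint source-channel sequential decoding is generally suboptimal. The optimal scheme couples one sequential decoder per stream at no asymptotic cost in rate.

## I. Introduction

This paper considers lossless transmission when the decoder holds both the side information and the statistical model, and the model is available only as a predictor of the next symbol. By the Slepian–Wolf theorem [2], the encoder's ignorance costs nothing in rate. Our question is what it costs in computation when there are several sources or channels.

Hellman [3] and Koshelev [4] proposed tree codes with sequential decoding as a way to move work from the compressor to the decompressor. Palaiyanur and Sahai [1] added side information. For a source sent over a channel, they showed that the $\gamma$-th moment of computation, $\gamma\le1$, is finite if
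$$E_{si}(\gamma)<\lambda E_0(\gamma).\tag{1}$$
Without side information, Arıkan and Merhav [6], extending Jacobs and Berlekamp [5], proved that a joint sequential decoder can do no better. The converses with side information are listed as open in [1].

Those converses concern one family of algorithms. For memoryless models, other algorithms pass the cutoff rate, as Pinsker [7] showed and polar codes later did [8]. Sequential decoding nevertheless has a property that these methods lack. It needs only the probability of the next symbol given a hypothesized past, however long the memory is. It has been used in this way with a language model at the receiver [12]. It is therefore natural to ask whether (1) is the true limit for models accessed in this way.

It is not, and we find the true limit. In (1) the source and the channel each have to support the whole exponent $\gamma$. In the optimal system they only have to share it. Table I gives three instances, in the notation of Section III-A.

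| System | One sequential decoder | All codes and decoders |
|---|---|---|
| One source, one channel | $h(1)<\lambda c(1)$ | $h(\rho)<\lambda c(1-\rho)$ for all $\rho\in[0,1]$ |
| Two equal sources, total rate $R$ | $R>2h(1)$ | $R>\max_\rho\,[h(\rho)+h(1-\rho)]$ |
| Two equal channels, total rate $R$ | $R<2c(1)$ | $R<\min_\rho\,[c(\rho)+c(1-\rho)]$ |

*Table I. Conditions for near-linear decoding. The last column is exact, apart from the boundary, in the model of Section II-A.*

The closest earlier schemes are those of Falconer [9] and Jelinek and Cocke [10]. They run several sequential decoders and use an outer code to rescue those that stall, paying for the outer code in rate. Decoding from both ends of a frame is another way to improve the tail of computation; see [11]. In our scheme every coded bit can serve whichever stream lags behind, and the Pareto exponents of all the streams add without rate loss. Staggering blocks for this purpose is in the spirit of spatial coupling [13] and universal polar codes [14].

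The converse must rule out every other way of sharing bits among streams. It combines a density-restoring partition, an idea from communication complexity [15], with soft covering [16]. Query lower bounds for searching a random tree appear in [17]. We also obtain a version without oracles, for finite-state systems whose transition tables are public.

Section II defines the problem and the scheme. Section III states the results and outlines the proofs, Section IV gives examples, and Section V concludes. The proofs are in the appendix.

## II. Sources and channels with black-box memory

### A. Problem definition

There is a nonempty set $\mathcal S$ of sources and a nonempty set $\mathcal C$ of channels. Both are called *streams*, and their total number $K$ is fixed. Stream $j$ has a finite cyclic alphabet $A_j$ and a *scrambler* $F_j$, which is a function from finite strings over $A_j$ to $A_j$. It carries a string $U_j$ of length $n_j=\lfloor\lambda_jn\rfloor$, where $\lambda_j>0$, and $\lambda_j=1$ for sources. We write $U_j^k$ for the first $k$ symbols. In every stream,
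$$U_{j,k}=Z_{j,k}+F_j(U_j^{k-1}).\tag{2}$$

- For a source, the pairs $(Z_{j,k},V_{j,k})$ are IID with a law $Q_j$ on a finite set, and (2) defines the source symbols. $V_j$ is the side information.
- For a channel, the encoder chooses $U_j$, and (2) defines $Z_j$. The output $V_j$ results from passing $Z_j$ through a discrete memoryless channel $W_j$. We set $Q_j(z,v)=W_j(v|z)/|A_j|$.

The sources and the channel noises are mutually independent. We assume $H_{Q_j}(Z|V)>0$ for sources and $I_{Q_j}(Z;V)>0$ for channels. Logarithms are to base 2 unless written $\ln$.

**Definition 1.** A *scheme with $T$ queries* consists of an encoder and a decoder that share randomness independent of the scramblers. The encoder maps the source strings to the channel inputs, with no access to the scramblers. The decoder sees all the $V_j$, adaptively evaluates scramblers at no more than $T$ strings in total, and outputs estimates of all the sources. An error occurs if any source symbol is wrong.

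A query reveals the next-symbol law after a hypothesized past, and our decoder uses nothing more. The definition imposes neither causality nor any limit on other computation.

Taking $F_j=0$ gives the setting of [1], with uniform channel inputs. Other rational input distributions are obtained by repeating input letters. A bit pipe of rate $R$ is a noiseless binary channel with $\lambda_j=R$. Its scrambler can be undone with $Rn$ queries, so all our results also hold for an unscrambled pipe. A message to be communicated is a uniform source without side information.

### B. A coupled binning scheme

The scheme has constant parameters $w$, $\bar R$ and $B$, fixed in the appendix. Each source is cut into $J=\lceil n/b\rceil$ blocks of $b=\lceil\log^2n\rceil$ *steps*, one symbol per step. The last block is padded with known symbols. There is one *lane* for each $\delta\in\{0,\dots,w-1\}^K$, and each lane has rate $\eta=\bar R/w^K$.

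**Hashing.** Each source block has an independent hash for each lane. At step $k$ the hash emits $\lfloor k\eta\rfloor-\lfloor(k-1)\eta\rfloor$ bits, which are a random function of the first $k$ symbols of the block. It ends with $\lceil B\log n\rceil$ check bits, a random function of the whole block. Source blocks with indices outside $[1,J]$ are *void* and have hash zero.

**Packets.** Packet $(\delta,p)$ is the XOR, over $j\in\mathcal S$, of the lane-$\delta$ hash of block $p+\delta_j$ of source $j$. Its length is $b\eta'$, where $\eta'=\eta+o(1)$. *Every* channel $j$ carries this packet, in its block $p+\delta_j$. Channel blocks with indices outside $[2-w,J+w-1]$ hold only zero packets. They are void and are not sent.

**Channel coding.** A channel block holds one packet from each lane and has its own random tree code. Step $k$ reads the next $\lfloor k\eta'\rfloor-\lfloor(k-1)\eta'\rfloor$ bits of each packet. It emits $\lfloor k\lambda_j\rfloor-\lfloor(k-1)\lambda_j\rfloor$ inputs, which are a random function of all the bits read so far in the block. A tail of $O(\log n)$ inputs, a random function of all the packets, ends the block.

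All these functions have uniform values and are drawn independently for each stream, block, lane and step. Each need only be $(\lceil B\log n\rceil+1)$-wise independent. Random polynomials over finite fields therefore implement them in polylogarithmic time per evaluation. The encoder looks ahead only $O(\log^2n)$ source symbols.

### C. The decoder

The decoder keeps a *frontier* $t=(t_j)$, meaning that stream $j$ has been decoded through block $t_j$. Initially every $t_j=-w$. For a lane $\delta$, put
$$x_j=t_j-\delta_j,\qquad \sigma=\min_{j\in\mathcal S}x_j,\qquad \chi=\max_{j\in\mathcal C}x_j .$$
The packets with $p\le\max(\sigma,\chi)$ are known, and the next block of stream $j$ involves packet $x_j+1$.

- Source $j$ can *use* the lane if $x_j<\chi$ and $x_j<x_i$ for every other source $i$. The decoder can then strip the other sources from the packet. Let $R_j(t)$ be $\eta$ times the number of usable lanes.
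- The lane is *open* for channel $j$ if $x_j\ge\max(\sigma,\chi)$. Otherwise its packet is already known. Let $R_j(t)$ be $\eta'$ times the number of open lanes.

A search of the next block of stream $j$ has a *width* $q\ge1$ and a parameter $\rho$. Define
$$P_\rho(z|v)=\frac{Q_j(z|v)^{1/(1+\rho)}}{\sum_{z'}Q_j(z'|v)^{1/(1+\rho)}} .$$
For a source, the search runs over the tree of symbols. For a channel, it runs over the tree of bits in the open lanes. Each path determines letters $u_k$, and hence letters $z_k=u_k-F_j(u^{k-1})$. A segment of $d$ consecutive steps has weight
$$2^{dR_j(t)}\prod_kP_\rho(z_k|V_{j,k})\ \ \text{(source)},\qquad 2^{-dR_j(t)}\prod_k|A_j|P_\rho(z_k|V_{j,k})\ \ \text{(channel)}.$$
A node *survives* if every segment of its path in the block has weight at least $1/q$ and, for a source, its hash bits match on the usable lanes. Only surviving nodes are extended. A complete source path is accepted if its check bits match on the usable lanes. A complete channel path is accepted if $\prod|A_j|P_0(z_k|V_{j,k})\ge n^B$ over its tail.

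Stream $j$ is *eligible* if $t_j<\min_it_i+2w$. The appendix assigns it a parameter $\rho_j(t)\ge0$. For $q=1,2,4,\dots$, the decoder searches every eligible stream with $\rho_j(t)>0$. As soon as one block is accepted, it advances that stream and starts again. Void blocks of the searched streams are accepted at once. Decoding ends when $\min_jt_j\ge J$.

## III. Main Results

### A. Functions of interest

For every stream and $\rho>0$, define
$$E_j(\rho)=\log\sum_v\Big(\sum_zQ_j(z,v)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad h_j(\rho)=\frac{E_j(\rho)}\rho,\qquad c_j(\rho)=\log|A_j|-h_j(\rho),$$
and let $h_j(0)=H_{Q_j}(Z|V)$. For a source, $E_j$ is the function $E_{si}$ of [1], [20]. For a channel, $\rho c_j(\rho)$ is Gallager's $E_0(\rho)$ with uniform inputs, and $c_j>0$ [19].

The function $h_j$ is the conditional Rényi entropy of order $1/(1+\rho)$. It is analytic, nondecreasing and at most $\log|A_j|$. In particular it is either constant or strictly increasing.

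The *margin* is
$$\Delta(\gamma)=\min_{\rho_j\ge0,\ \sum_j\rho_j=\gamma}\Big[\sum_{j\in\mathcal C}\lambda_jc_j(\rho_j)-\sum_{j\in\mathcal S}h_j(\rho_j)\Big].\tag{3}$$
It is continuous, and it is strictly decreasing unless every $h_j$ is constant. The condition $\Delta(0)>0$ is Shannon's, with uniform channel inputs.

### B. Computation and probability of error

**Theorem 1 (Achievability).** Let $a\ge1$, $a\gamma>1$ and $\Delta(\gamma)>0$. There is a scheme with $n^a(\log n)^{O(1)}$ queries whose probability of error, for every choice of scramblers, is at most
$$n^{1-a\gamma}(\log n)^{O(1)} .$$
The encoder uses $n(\log n)^{O(1)}$ arithmetic operations and the decoder uses $n^a(\log n)^{O(1)}$.

By continuity, $\Delta(1/a)>0$ is enough for vanishing error. In particular, $\Delta(1)>0$ gives near-linear decoding.

**Theorem 2 (Converse).** Let $a\ge1$, $\gamma>0$ and $\Delta(\gamma)<0$. Let all values of all scramblers be independent and uniform. For every sequence of schemes with at most $n^{a+o(1)}$ queries:

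1. If $a\gamma\le1$, the probability of error tends to one.
2. If $a\gamma>1$, the probability of error is at least $n^{1-a\gamma}$ for all large $n$.

**Corollary 1.** Suppose $\Delta(0)>0$ and $\rho^*=\sup\{\gamma:\Delta(\gamma)>0\}$ is finite. Let $a\ge1$. The least worst-case probability of error with $n^{a+o(1)}$ queries tends to one if $a\rho^*<1$, and equals $n^{1-a\rho^*+o(1)}$ if $a\rho^*>1$.

This follows by letting $\gamma$ approach $\rho^*$ from both sides. Thus $\rho^*$ is the best Pareto exponent of computation over all codes and decoders.

Theorem 2 also applies to the moments considered in [1]. Suppose the queries of a reliable decoder can be divided among $n$ time indices with uniformly bounded $\gamma$-th moments, for some $\gamma\le1$. The total then has $\gamma$-th moment $O(n)$, so it is at most $n^{1/\gamma+o(1)}$ with high probability. Hence $\Delta(\gamma)\ge0$. For scrambled models, this supplies both converses left open in [1], with no restriction to sequential decoders.

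For one source and a bit pipe there is nothing to share, and $\Delta(\gamma)>0$ is the condition of [1, Theorem 3]. Once two of the $h_j$ are nonconstant, (3) is strictly larger than the value obtained by putting $\rho_j=\gamma$ in every term. Condition (1) is then not necessary.

The gain has a simple form near the Shannon limit. Let $v_j$ be the variance of $\log Q_j(Z|V)$. Expanding $h_j$ at zero gives
$$\Delta(\gamma)=\Delta(0)-\frac{\ln2}2\,\gamma\,\max_j\lambda_jv_j+O(\gamma^2).$$
The corresponding expansion for a single sequential decoder has $\sum_j\lambda_jv_j$ in place of the maximum.

### C. Finite-state sources and channels

A *table* with $S$ states lists, for each stream and state, an offset in $A_j$ and a successor state for each letter. Given an initial state, $F_j(u^k)$ is the offset of the state reached by reading $u^k$. Suppose the initial states are independent, uniform, and known only to the decoder. Then the whole model is public, and the encoder lacks only $K\log S$ further bits of side information.

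**Theorem 3.** Let $1\le a\le m$ and $\Delta(1/a)<0$. There are tables with $S=\lceil n^{3m+3}\rceil$ states for which the following holds. Consider encoding and decoding programs of total length at most $n^m$ bits, with common randomness and read access to the table, which may be designed for that table. If the encoder runs in time $n^m$ and the decoder in time $n^a$, the probability of error tends to one, uniformly over such programs.

Here reading a row takes at least one unit of time. Theorem 1 applies to every table, so the threshold is again exact. The restriction on program length matters: large precomputed indexes of the table are not covered.

### D. Proof outline

A stream with rate $R_j$ stalls at width $q$ with probability about $q^{-\rho_j}$, where $\rho_j$ solves $h_j(\rho_j)=R_j$ or $\lambda_jc_j(\rho_j)=R_j$. The lanes make the rates offered to the sources add up to the loads on the channels, *at every frontier*. By (3), this forces $\sum_j\rho_j\ge\gamma$. The decoder is held up only when all the streams stall together. This has probability about $q^{-\gamma}$, and there are at most $O(n)$ frontiers.

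For the converse, we walk through the $K$ strings of an arbitrary code. Whenever some short continuation of some subset of the strings is too predictable, we reveal it. The code has limited redundancy, so at about $n/\log n$ points no such continuation exists. At one of these points we insert a burst of noise of length $O(\log n)$ into every stream. The bursts are likely enough to occur naturally. To learn anything about a scrambler along the true path beyond its burst, the decoder must first guess the string through that burst, and it has too few queries to do so in any stream.

## IV. Examples

Take the source of [1]: $Z$ is a fair bit and $V$ is $Z$ observed through a binary symmetric channel with crossover probability $0.1$. Then
$$h(\rho)=\frac{1+\rho}\rho\log\big(0.1^{1/(1+\rho)}+0.9^{1/(1+\rho)}\big).$$

This function is concave. To see this, put $\theta=\rho/(1+\rho)$, $\Lambda(\theta)=\ln(0.1^{1-\theta}+0.9^{1-\theta})$ and $g=\Lambda/\theta$, so that $h=g/\ln2$. The cumulants of a two-valued variable give $0\le\Lambda'''\le(0.8\ln9)\Lambda''\le2\Lambda''$. Since $g(\theta)=\int_0^1\Lambda'(\theta x)\,dx$, we get $0\le g''\le2g'$. Finally, $h''$ has the sign of $(1-\theta)g''-2g'$.

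**Example 1 (Parallel sources or channels).** For $N$ such sources and a bit pipe, concavity shows that the threshold for near-linear decoding is $h(1/N)$ bits per symbol. This is the conditional Rényi entropy of order $N/(N+1)$. For a message sent over $N$ scrambled copies of the binary symmetric channel, the threshold is $1-h(1/N)$ bits per channel use.

| $N$ | 1 | 2 | 4 | 8 | Shannon limit |
|---|---|---|---|---|---|
| Compression | 0.678 | 0.596 | 0.539 | 0.506 | 0.469 |
| Communication | 0.322 | 0.404 | 0.461 | 0.494 | 0.531 |

*Table II. Exact thresholds for near-linear decoding, rounded.*

Coding the streams separately gives the first column for every $N$. Coupling $N$ streams achieves in near-linear time the rates for which one stream needs about $n^N$ queries.

**Example 2 (One source over one channel).** Send the source over the same channel with $\lambda=2$. Condition (1) fails at $\gamma=1$, because $2-3h(1)\approx-0.034$. By concavity, however,
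$$\Delta(1)=\min_\rho\,[2-2h(\rho)-h(1-\rho)]\ge2-3h(2/3)\approx0.118 .$$
Two coupled decoders therefore work in near-linear time.

## V. Conclusion

For independent sources and channels with black-box memory, the margin (3) determines the polynomial order of both decoding effort and error probability, apart from the boundary case. Sequential decoding is optimal in this model, provided that there is one decoder per stream and that the decoders share their bits.

The converse uses random scramblers. It does not exclude faster decoding of a particular structured model. The scheme uses a joint encoder and a fixed number of streams. The threshold for correlated sources with separate encoders and separate scramblers is not settled here.

## VI. Appendix - Proofs

### A. Parameters and rates at a frontier

Assume the hypotheses of Theorem 1. Decrease each channel's $\lambda_j$ slightly, keeping $\Delta:=\Delta(\gamma)>0$. The $o(n)$ channel uses spent on tails and end blocks then fit within the original budget. Set
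$$\bar R=\sum_{j\in\mathcal S}\log|A_j|+\Delta,\qquad w>2K^3\bar R/\Delta,\qquad B=a+a\gamma+3 .$$

For a source, let $\rho_j(t)$ be the largest $\rho\in[0,\gamma]$ with $h_j(\rho)\le R_j(t)$. For a channel, let it be the largest $\rho\in[0,\gamma]$ with $\lambda_jc_j(\rho)\ge R_j(t)$. If there is no such $\rho$, set $\rho_j(t)=0$. A source with $\rho_j(t)>0$ has at least one usable lane, since $h_j>0$.

**Lemma 1.** For large $n$ and every frontier $t$, the $\rho_j(t)$ of the eligible streams sum to at least $\gamma$.

*Proof.* Call a lane *tied* if two of its $x_j$ are equal. At most a fraction $K^2/w$ of the lanes are tied. An untied lane with $\sigma<\chi$ is used by exactly one source and is open for exactly one channel. An untied lane with $\sigma>\chi$ is used by no source and is open for no channel. Therefore
$$\sum_{\mathcal C}R_j(t)-\sum_{\mathcal S}R_j(t)\le K^3\bar R/w+o(1)<\Delta.\tag{4}$$

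Suppose that $\sum_j\rho_j(t)<\gamma$, with the sum over all streams. Choose $\rho_j'>\rho_j(t)$ with sum $\gamma$. By maximality, $h_j(\rho_j')>R_j(t)$ for sources and $\lambda_jc_j(\rho_j')<R_j(t)$ for channels. With (4), this contradicts (3). So the sum over all streams is at least $\gamma$.

It remains to treat the case in which an ineligible stream $i$ has $\rho_i(t)>0$. Put $\tau=\min_jt_j$, so that $t_i\ge\tau+2w$. Either $i$ is a channel, or it is a source with $x_i<\chi$ in some lane. In both cases some channel has $t_j\ge\tau+w$. Hence $\chi>\tau$ in every lane.

If a channel attains the minimum $\tau$, it has no open lane. It is eligible and has $\rho_j(t)=\gamma$.

Otherwise a source attains the minimum, and $\sigma\le\tau<\chi$ in every lane. Every untied lane is then used by a source, so
$$\sum_{\mathcal S}R_j(t)\ge\bar R(1-K^2/w)\ge\sum_{\mathcal S}h_j(\gamma).$$
Some source thus has $R_j(t)\ge h_j(\gamma)$, and so $\rho_j(t)=\gamma$. It uses a lane, so $t_j<\tau+w$ and it is eligible. ∎

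### B. One search

Fix the scramblers. The transmitted channel inputs are independent and uniform, and are independent of the sources. By (2), the pairs $(Z_{j,k},V_{j,k})$ are therefore IID with law $Q_j$ in every stream, and are independent across streams. Direct calculation gives
$$\mathbb E\big[P_\rho(Z|V)^{-\rho}\big]=2^{\rho h_j(\rho)}.\tag{5}$$

We analyze each search as though all blocks behind its frontier had been decoded correctly. This describes the actual decoder until its first false acceptance.

**Lemma 2.** Consider a search of width $q$ with $\rho=\rho_j(t)>0$. There is a constant $C_0$ such that:

(a) The true path is discarded with probability at most $C_0b^2q^{-\rho}$. This event depends only on the pairs $(Z,V)$ in the block.

(b) Except with probability $n^{-B}$, at most $C_0b^2q\log n$ nodes survive.

*Proof.* Write $R=R_j(t)$.

(a) Consider a true segment of $d$ steps. For a source, (5) shows that the $(-\rho)$-th moment of its weight is $2^{\rho d(h_j(\rho)-R)}\le1$. For a channel, the segment contains at least $d\lambda_j-1$ inputs. The moment is then at most $2^{\rho(dR-(d\lambda_j-1)c_j(\rho))}\le|A_j|^\gamma$. Apply Markov's inequality to each of the at most $b^2$ segments.

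(b) Condition on the true path, its labels and the observations. Suppose that the labels on some further paths have also been exposed. Let $y$ be an exposed node. Consider the descendants of $y$ at distance $d\ge1$ whose paths from $y$ use only unexposed edges. The expected number of these that survive is at most $2^{w^K}q$, for the following reasons.

- For a source, at most $q2^{dR}$ of them pass the weight test on the segment from $y$, because $P_\rho$ is a probability assignment. Each matches the hash with probability at most $2^{w^K-dR}$.
- For a channel, there are at most $2^{w^K+dR}$ of them. Each factor $|A_j|P_\rho$ has conditional mean one, because its input is fresh and uniform. Each descendant therefore passes with probability at most $q2^{-dR}$.

Let $X$ be the number of survivors and let $r=\lceil B\log n\rceil$. Expand $\mathbb E X^r$ as a sum over $r$-tuples of nodes, and expose their paths in order. Each new node has a last ancestor $y$ on the true path or on an earlier path. There are at most $r(b+1)$ choices of $y$ and $b+1$ choices of distance, and distance zero contributes one node. Thus
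$$\mathbb EX^r\le\big(r(b+1)^22^{w^K}q\big)^r .$$
Only $(r+1)$-wise independence has been used. Markov's inequality at twice the base gives (b). ∎

### C. Proof of Theorem 1

The decoder gives up if $q$ exceeds $n^a$ or if its total budget is spent. Eligibility keeps the coordinates of the frontier within $2w$ of one another. There are thus $O(n)$ possible frontiers and $O(n\log n)$ possible searches. By Lemma 2(b), except with probability $O(n^{1-B}\log n)$, every search of width $q$ costs $q(\log n)^{O(1)}$ queries and operations.

A false source path passes its check with probability at most $n^{-B}$. The same holds for a false channel path, by Markov's inequality, since its tail product has mean one. These tests use functions that are independent of the searches.

For the true channel path, the logarithms of the tail factors are bounded, IID and have mean $c_j(0)>0$. By Hoeffding's inequality, a tail whose length is a large enough multiple of $\log n$ fails with probability at most $n^{-B}$. Altogether, the probability that any test errs is at most $n^{1+a-B}(\log n)^{O(1)}$, which is negligible.

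Let $q(t)$ be the least power of two at which some searched stream retains its true block. The streams are independent, so Lemmas 1 and 2(a) give
$$\Pr(q(t)>x)\le(C_0b^2)^Kx^{-\gamma}$$
for each power of two $x\ge1$.

Let $q_\tau$ be the largest $q(t)$ among the boundedly many possible frontiers with minimum coordinate $\tau$. Then $\Pr(q_\tau>x)\le Dx^{-\gamma}$, where $D=(\log n)^{O(1)}$. The probability that any $q_\tau$ exceeds $n^a$ is $O(Dn^{1-a\gamma})$.

The variable $q_\tau$ depends only on the pairs in blocks $\tau+1,\dots,\tau+2w$. The $q_\tau$ in each residue class modulo $2w$ are therefore independent. Chernoff's bound shows that, except with probability $O(n^{-B}\log n)$,
$$\#\{\tau:q_\tau>x\}=O(nDx^{-\gamma}+\log n)$$
for all powers of two $x\le n^a$. When no $q_\tau$ exceeds $n^a$, summing over these $x$ gives
$$\sum_\tau q_\tau\le O(n)+\sum_xx\,\#\{\tau:q_\tau>x\}\le\big(n+n^{1+a-a\gamma}+n^a\big)(\log n)^{O(1)} .$$
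This is $n^a(\log n)^{O(1)}$, because $a\ge1$ and $a\gamma>1$. Only a bounded number of frontiers are visited for each $\tau$. A budget of this order therefore suffices. ∎

### D. Converse: parameters and marked windows

Assume the hypotheses of Theorem 2, and fix all the randomness of the scheme. The estimates below are uniform in this choice. Let $U=(U_j)$ comprise both the source strings and the channel inputs. A decoder that finds the sources can compute all of $U$, so we take its output to be an estimate of $U$.

With uniform scramblers, the experiment has the following equivalent description.

1. Draw $U$ uniformly from the graph of the encoder, a set of size $\prod_{\mathcal S}|A_j|^n$.
2. Independently draw IID pairs $(Z_{j,k},V_{j,k})\sim Q_j$ in every stream.
3. Set $F_j(U_j^{k-1})=U_{j,k}-Z_{j,k}$, and draw all other scrambler values independently and uniformly.

Indeed, (2) consults a fresh uniform value at each position. For a source, this makes $U_j$ uniform and independent of $(Z_j,V_j)$. For a channel, it makes $Z_j$ uniform and independent of $U$.

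Let $(\rho_j)$ attain the minimum in (3). Choose $\varepsilon>0$ such that $\Delta(\gamma)+\varepsilon\sum_j\lambda_j\le-\varepsilon$, and put
$$r_j=h_j(\rho_j)-\varepsilon,\qquad\kappa_j=\log|A_j|-r_j>0 .$$
On the support of $Q_j$, define the tilted law
$$Q_j'(z,v)=Q_j(z,v)P_{\rho_j}(z|v)^{-\rho_j}2^{-\rho_jh_j(\rho_j)} .$$
It is a probability law by (5), and $Q_j'(z|v)=P_{\rho_j}(z|v)$. Write $H_j'=H_{Q_j'}(Z|V)$. Then
$$D_j:=D(Q_j'\|Q_j)=\rho_j\big(H_j'-h_j(\rho_j)\big).$$
It follows that $H_j'-r_j\ge\varepsilon$ and
$$\gamma':=\sum_j\frac{D_j}{H_j'-r_j}<\gamma .$$
Choose $\alpha>a$ with $\alpha\gamma'<a\gamma$, and set
$$\ell_j=\Big\lceil\frac{\alpha\log n}{H_j'-r_j}\Big\rceil .$$

We now define a procedure that asks questions about $U$. It keeps a vector $s$ of symbol positions, initially zero, such that the tuple of prefixes $U^s=(U_j^{s_j})$ is known. It also keeps the set $\mathcal U$ of tuples consistent with the answers so far. The conditional law $\mu$ of $U$ is uniform on $\mathcal U$. Put $s_j^+=\min(s_j+\ell_j,n_j)$. For $s\le t\le s^+$, call a value $u^t$ *heavy* if
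$$\mu(U^t=u^t)>4\cdot2^{-\kappa\cdot(t-s)} .$$
No value with $t=s$ is heavy. A *round* proceeds as follows.

- While there is a heavy value, take the first one in a fixed order and ask whether $U^t=u^t$. Update $\mathcal U$ and $\mu$. If the answer is yes, set $s=t$ and end the round.
- If no heavy value remains, make a *mark*, whose *windows* are the intervals $(s_j,s_j^+]$. Then reveal $U^{s^+}$, set $s=s^+$ and end the round.

Each negative answer eliminates a value, and each round advances $s$. The procedure stops when $s=(n_j)$. The windows of different marks are disjoint. At each mark, before the revelation,
$$\mu(U^t=u^t)\le4\cdot2^{-\kappa\cdot(t-s)}\quad\text{for all }s\le t\le s^+\text{ and all }u^t.\tag{6}$$

**Lemma 3.** Let $C=2+\sum_j\ell_j\log|A_j|$ and $G=\lfloor\varepsilon n/(2C)\rfloor$. There are at least $G$ marks, except with probability $2^{-\varepsilon n/4}$.

*Proof.* Use the potential
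$$\Phi=\sum_j\kappa_j(n_j-s_j)-\log|\mathcal U| .$$
Its initial value satisfies $\Phi_0\le n\big(\Delta(\gamma)+\varepsilon\sum_j\lambda_j\big)\le-\varepsilon n$. Its final value is zero.

In one round, let $p$ be the fraction of the starting set that remains after the negative answers. The sets left by successive negative answers form a fixed decreasing chain. The event $p\le y$ requires $U$ to lie in the first set of that chain whose fraction is at most $y$. Hence $\Pr(p\le y)\le y$, and $\mathbb Ep^{-1/2}\le2$.

If the round ends with a yes, heaviness shows that $\Phi$ increases by at most $\log(1/p)-2$.

If it ends with a mark, $\Phi$ increases by at most $\log(1/p)+\xi$, where $\xi$ is minus the logarithm of the conditional probability of the revealed value. There are at most $2^{C-2}$ possible values. So, given the history at the mark, $\mathbb E2^{\xi}\le2^{C-2}$ and $\mathbb E2^{(\xi-C)/2}\le1/2$.

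Let $M$ count the marks made so far. These bounds show that $2^{(\Phi-\Phi_0-CM)/2}$ is a supermartingale indexed by rounds. At termination, Markov's inequality gives
$$\Pr(M<G)\le2^{(\Phi_0+CG)/2}\le2^{-\varepsilon n/4}.\qquad∎$$

### E. Converse: simultaneous bursts stop every decoder

Define a *tilted experiment* as follows. Draw $U$, run the procedure, and independently draw $I$ uniformly from $\{1,\dots,G\}$. If the $I$-th mark exists, draw the pairs in its windows from $Q_j'$ instead of $Q_j$. Everything else is unchanged.

**Lemma 4.** In the tilted experiment, the probability of error tends to one.

*Proof.* Call a mark *full* if each of its windows has length $\ell_j$ or zero. A stream with a shorter nonempty window is exhausted by that mark, so at most $K$ marks are not full. By Lemma 3, the $I$-th mark exists and is full with probability $1-o(1)$.

Condition on $I$ and on the history at that mark. The windows and $U^s$ are now fixed, $U$ has a law $\mu$ satisfying (6), and $U$ is independent of the pairs $(Z,V)$. Call a stream *active* if its window is nonempty. At least one stream is active. For an active stream $i$, write $Y_i=U_i^{s_i^+}$.

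*Reduction to guessing.* Form $F'$ from $F$ by replacing the values on each true path, at depths $s_j^+$ and greater, with fresh uniform values. Run the decoder on $F'$. For each active $i$, list the length-$s_i^+$ prefixes of its queries to stream $i$ and of its estimate of $U_i$. The list has at most $T+1$ entries and is a function of $(V,F')$.

The runs on $F$ and $F'$ agree until a replaced value is queried. Such a query contains some $Y_i$ as a prefix. Thus success on $F$ implies that $Y_i$ is in list $i$ for some active $i$. Fix one such stream $i$; we bound the probability of this event.

*A reference law.* Let $\mathbb P_0$ be the law in which the true-path values at depths $s_j$ and greater are all fresh and uniform, while the laws of $U$ and $V$ and the earlier values are unchanged. Under $\mathbb P_0$, the pair $(V,F')$ is independent of $U$. The actual law of $(U,V,F')$ has density $\Lambda(U)$ with respect to $\mathbb P_0$, where
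$$\Lambda(u)=\prod_j\prod_{k=s_j+1}^{s_j^+}|A_j|\,Q_j'\big(u_{j,k}-F_j'(u_j^{k-1})\,\big|\,V_{j,k}\big).$$
Put
$$\Psi(y)=\sum_{u:\ u_i^{s_i^+}=y}\mu(u)\Lambda(u).$$
For every $\zeta>0$,
$$\Pr\big(Y_i\text{ is listed},\ \Psi(Y_i)\le\zeta\big)=\mathbb E_0\sum_{y\text{ listed}}\Psi(y)1\{\Psi(y)\le\zeta\}\le(T+1)\zeta.\tag{7}$$

*The true value has small weight.* Condition on $(U,Z,V)$ and average $\Psi(Y_i)$ over the scrambler values off the true paths. Group the tuples $u$ by the vector $t$, where $t_j$ is the length of the common prefix of $u_j$ and $U_j$, capped at $s_j^+$. Every group has $t_i=s_i^+$. By (6), its $\mu$-mass is at most $4\cdot2^{-\kappa\cdot(t-s)}$.

In stream $j$, the factors of $\Lambda(u)$ through position $t_j$ equal $|A_j|Q_j'(Z_{j,k}|V_{j,k})$. The next factor, if there is one, is at most $|A_j|$. The later factors involve distinct nodes off the true path, so they are independent with mean one. Since $|A_j|2^{-\kappa_j}=2^{r_j}$, we obtain
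$$\mathbb E[\Psi(Y_i)\mid U,Z,V]\le4\prod_j|A_j|\sum_{t:\ t_i=s_i^+}\ \prod_j\prod_{k=s_j+1}^{t_j}2^{r_j}Q_j'(Z_{j,k}|V_{j,k}).\tag{8}$$

Within window $j$, the terms $r_j+\log Q_j'(Z_{j,k}|V_{j,k})$ are bounded and IID, with mean $-(H_j'-r_j)<0$. By Kolmogorov's maximal inequality, with probability $1-o(1)$ all their partial sums lie within $(\log n)^{2/3}$ of their means.

On this event, stream $i$ contributes at most $n^{-\alpha+o(1)}$ to each product in (8), and every other stream contributes at most $n^{o(1)}$. There are only $(\log n)^{O(1)}$ vectors $t$. Hence (8) is at most $n^{-\alpha+o(1)}$.

Take $\zeta=n^{-(a+\alpha)/2}$. Markov's inequality gives $\Pr(\Psi(Y_i)>\zeta)=o(1)$, and the right side of (7) is also $o(1)$. Summing over the active streams proves the lemma. ∎

### F. Proof of Theorem 2

Write $\mathbb P$ and $\mathbb P'$ for the original and tilted laws. Let $L_g$ be the product of $Q_j'(Z,V)/Q_j(Z,V)$ over the windows of mark $g$, and let $L_g=1$ if that mark does not exist. Under $\mathbb P$ and given $U$, the $L_g$ are independent with mean one. After averaging over $I$, the density of $\mathbb P'$ with respect to $\mathbb P$ is
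$$\bar L=\frac1G\sum_{g=1}^GL_g .$$

Choose $\beta\in(\alpha\gamma',a\gamma)$, with $\beta>1$ if $a\gamma>1$. Under $\mathbb P'$ and given $(U,I)$, the variable $\log L_I$ is a sum of $O(\log n)$ bounded independent terms. Its mean is at most
$$\sum_j\ell_jD_j=\alpha\gamma'\log n+O(1).$$
Chebyshev's inequality gives $\mathbb P'(L_I>n^\beta)=o(1)$. Recall that $G=\Theta(n/\log n)$.

Suppose first that $a\gamma\le1$, so that $\beta<1$. Split each $L_g$ according to whether it exceeds $n^\beta$. Given $U$, the average of the truncated parts has variance at most $n^\beta/G$. The average of the remainders has overall mean $\mathbb P'(L_I>n^\beta)$. Therefore
$$\mathbb E|\bar L-1|\le\sqrt{n^\beta/G}+2\,\mathbb P'(L_I>n^\beta)=o(1).$$
The two experiments are thus close in total variation, and Lemma 4 gives part 1.

Now suppose that $a\gamma>1$. Under $\mathbb P'$, the terms of $\bar L$ other than $L_I$ have total mean at most one. Hence $\bar L\le\theta:=4+n^\beta/G$ with probability at least $3/4-o(1)$. By Lemma 4, for large $n$,
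$$\mathbb P(\text{error})\ge\frac{\mathbb P'(\text{error},\ \bar L\le\theta)}\theta\ge\frac1{2\theta}\ge n^{1-a\gamma}.$$
This is part 2. ∎

### G. Proof of Theorem 3

We use the presampling lemma of [18, Lemma 1], which states the following. Let a table have independent uniform rows, and let an algorithm receive $s$ bits of advice computed from the table and read at most $T$ rows. For any $P>T$ and $\epsilon>0$, the table can be replaced, given the advice, by a mixture of tables in which at most $P$ rows are fixed and the rest are independent and uniform. This changes the algorithm's acceptance probability by at most $(s+\log(1/\epsilon))T/P+\epsilon$.

Draw the table uniformly, with one row for each stream and state, and pad the rows to a common format. Let the advice be the best pair of programs for that table. The entire experiment, including the sources and channels, reads $O(n^m)$ rows. Taking $P=\lceil n^{2m+2}\rceil$ and $\epsilon=1/n$ changes the success probability by $o(1)$. It therefore suffices to consider fixed programs and a table with at most $P$ fixed rows.

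Compare this with an ideal experiment. The streams use uniform scramblers, and every node of every stream's tree receives an independent uniform *name* among the $S$ states. The root names are shown to the decoder as the initial states. The programs read an independent table with the same fixed rows, with one exception. When the decoder looks up the name of a node that has been shown to it, it receives the scrambler value at that node and is shown the names of its children.

The ideal experiment is a scheme in the sense of Definition 1, with at most $n^a$ queries. By Theorem 2 with $\gamma=1/a$, its success probability is $o(1)$, uniformly over the programs.

Call a node *relevant* if it lies on a true path or is shown to the decoder. There are $O(n^m)$ relevant nodes. A *collision* occurs if two relevant nodes of one stream share a name, or if the name of a relevant node indexes a fixed row or a row read from the independent table.

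A name is independent of the run until it is shown. After it is shown, it is never looked up in the independent table. The probability of a collision is therefore $O(n^mP/S)=o(1)$.

Every transcript without a collision has the same probability in both experiments, since the distinct entries read are independent and uniform in each. The success probabilities thus differ by $o(1)$. Consequently the success probability of the best programs, averaged over tables, tends to zero. Tables with the stated property therefore exist. ∎
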